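\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\hrho}{\widehat{\varrho}}

\title{An Elementary Proof of the Covariance Error Estimate for Mass-Lumped
Approximations of Fractional Elliptic SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mass lumping and numerical quadrature are used to obtain sparse finite element
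approximations of Gaussian random fields defined by $L^\beta u=\cW$. Suppose that the
eigenvalues of $L$ grow like $j^\alpha$, that the trial spaces satisfy an inverse
inequality, and that the discrete forms are stable and consistent to second order.
Almeida-Sousa, Bolin and Simas showed that, for $\alpha>1/2$ and $2\beta>1/\alpha$,
lumping and quadrature then add at most $O(h^\eta)$ to the $L^2$ error of the covariance
function, for every $\eta<\min\{4\beta-1/\alpha,2\}$. We give a short proof of this
theorem from one scalar inequality, Parseval's identity and the min--max principle. It
uses no contour integrals, resolvents or Schatten--H\"older inequality, and it treats all
$\alpha>0$ and $4\beta>1/\alpha$ at once. A small addition removes the inverse inequality
and gives endpoint rates, which for $\beta\neq1/2$ are optimal over the class of
admissible discretizations.
\end{abstract}

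\noindent\textbf{Keywords:} fractional SPDEs, Gaussian random fields, finite elements,
mass lumping, covariance approximation

\smallskip
\noindent\textbf{MSC (2020):} 65N30, 65D32, 60H15, 35R11

\section{Introduction and Notation}

\subsection{Introduction}

In the stochastic partial differential equation (SPDE) approach of Lindgren, Rue and
Lindstr\"om \cite{LRL}, a Gaussian random field on a domain $\cD$ is specified by
\begin{equation}\label{spde}
  L^\beta u=\cW\qquad\text{in }\cD,
\end{equation}
with $L$ an elliptic operator and $\cW$ Gaussian white noise. The equation is then
discretized by finite elements. For $L=\kappa^2-\Delta$ and $\beta=1$, the nodal values
of the Galerkin solution have precision matrix
$(\kappa^2\mv C+\mv G)\mv C^{-1}(\kappa^2\mv C+\mv G)$, where $\mv C$ and $\mv G$ are the
mass and stiffness matrices. The factor $\mv C^{-1}$ is dense, so implementations
substitute a diagonal, or lumped, matrix for $\mv C$. They also integrate variable
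coefficients by quadrature.

Convergence rates for the Galerkin method with exact integration were obtained in
\cite{BKK,CK,BSX}. The effect of lumping on the random field was examined numerically in
\cite{BL,KMS}, and lumped schemes for deterministic fractional equations were analyzed in
\cite{HLMMP,ABSbox}. For the covariance function of \eqref{spde}, the question was
answered by Almeida-Sousa, Bolin and Simas \cite[Theorem~3.5]{ABS}. They assume that the
eigenvalues of $L$ grow like $j^\alpha$ with $\alpha>1/2$, that $2\beta>1/\alpha$, that an
inverse inequality holds, and that the discrete forms are admissible in the sense
recalled in Section~\ref{sec:fem}. Their conclusion is that the covariance error is
bounded by a constant times the larger of the Galerkin error and $h^\eta$, for every
$\eta<\min\{4\beta-1/\alpha,2\}$.

To our knowledge, theirs is the only proof so far. It changes the bilinear form and the
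inner product one at a time, through an intermediate operator, and writes the fractional
powers as contour integrals. The difference of resolvents is factorized and estimated on
three parts of the contour, using the Schatten--H\"older inequality, Schatten $4$-norm
bounds for the resolvent factors, and an operator estimate from \cite{ABSbox}.

Our main contribution is a direct proof of the same theorem. We expand the difference of
the two discrete covariance functions in the Galerkin eigenvectors in the first variable
and in the lumped eigenvectors in the second. Each coefficient then has the form
\[
  x^{-2\beta}q-y^{-2\beta}p,
\]
where $x$ and $y$ are the two eigenvalues, and $p$ and $q$ are the exact and the lumped
inner products of the two eigenvectors. The quadrature errors on this pair of vectors
are exactly $q-p$ and $yq-xp$. An inequality between these four real numbers bounds the
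coefficient by the quadrature errors, and Parseval's identity sums the result. This
works for all $\alpha>0$ and $4\beta>1/\alpha$. In the same range, a few more lines show
that the inverse inequality is unnecessary and give the endpoint rates.

Comparing functions of two operators entry by entry in their eigenbases is a classical
idea. It is the finite-dimensional form of the double operator integrals of Birman and
Solomyak \cite{BS}; see also Kittaneh's Hilbert--Schmidt estimate \cite{Kit}. Identity
\eqref{sylvester} below is a scalar Sylvester equation of the type used for perturbed
matrix pairs in \cite{GTV}. The closest earlier argument is in \cite[Section~5]{ABS}
itself, where a supplementary case $\alpha\le1/2$ is treated with two eigenbases and
divided differences. That argument uses $2\beta\ge2$, and it still relies on the
intermediate operator, the estimate from \cite{ABSbox} and the Schatten--H\"older
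inequality. The new steps here are to expand the kernels themselves, which handles both
perturbations together, and to bound the coefficients for every $\beta>0$ in a form that
requires only row and column sums.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:fem} introduces the
discretizations and states the results. Two examples are given in
Section~\ref{sec:examples}. The proofs are in Section~\ref{sec:proofs}, starting with
that of the main theorem, and Section~\ref{sec:discussion} contains closing remarks.

\subsection{Notation}

All spaces are real. The inner product of $L^2(\cD)$ is $(\cdot,\cdot)$, and $\|\cdot\|$
stands for the norm of $L^2(\cD)$ or of $L^2(\cD\times\cD)$, according to the argument.
We put $(f\otimes g)(z,z'):=f(z)g(z')$. The relation $a\lesssim b$ means $a\le Cb$ with
$C$ independent of the discretization parameters and of the indices and trial functions
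involved, and $a\simeq b$ means $a\lesssim b\lesssim a$.

\section{Model description}\label{sec:model}

As in \cite{ABS}, the domain is a finite measure space $(\cD,\mathcal B,\mu)$ whose
$\sigma$-algebra is countably generated. Of the two-sided Weyl law assumed there, we need
only the lower bound.

\begin{assumption}[Operator]\label{ass:op}
The operator $L$ is self-adjoint on $L^2(\cD)$ and has an orthonormal basis of
eigenfunctions $(e_j)_{j\in\bbN}$. Its eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$
satisfy $\lambda_j\gtrsim j^\alpha$ for some $\alpha>0$.
\end{assumption}

The Dirichlet form of $L$ is $a_L(\phi,\psi):=(L^{1/2}\phi,L^{1/2}\psi)$. It is defined on
the domain $\dot H^1_L(\cD)$ of $L^{1/2}$, and we write
$\|\psi\|_1^2:=a_L(\psi,\psi)$. The covariance function of \eqref{spde} is the kernel of
$L^{-2\beta}$,
\[
  \varrho^\beta:=\sum_{j\in\bbN}\lambda_j^{-2\beta}\,e_j\otimes e_j .
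\]
This series converges in $L^2(\cD\times\cD)$ when $4\beta>1/\alpha$. The stronger
condition $2\beta>1/\alpha$ makes $u$ an $L^2(\cD)$-valued random variable, but it plays
no role below.

\section{Discretization Methods for the Covariance Function}\label{sec:fem}

\subsection{Galerkin discretization}

Let $V_h\subset\dot H^1_L(\cD)$, $h\in(0,1)$, be subspaces of finite dimension $N_h$.
Choose an $L^2(\cD)$-orthonormal basis $(\widehat e_{j,h})$ of $V_h$ with
\[
  a_L(\widehat e_{j,h},\psi)=\widehat\lambda_{j,h}\,(\widehat e_{j,h},\psi),
  \qquad\psi\in V_h,
\]
the eigenvalues being listed in non-decreasing order. The Galerkin covariance function is
\[
  \hrho_h^\beta:=\sum_{j=1}^{N_h}\widehat\lambda_{j,h}^{-2\beta}\,
  \widehat e_{j,h}\otimes\widehat e_{j,h}.
\]
The main theorem uses only one of the conditions on $V_h$ in \cite[Assumption~3.1]{ABS}.

\begin{assumption}[Inverse inequality]\label{ass:inv}
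We have $\|\psi\|_1\lesssim h^{-1}\|\psi\|$ on $V_h$.
\end{assumption}

\subsection{Precision-based discretization}

Quadrature replaces $a_L$ by a symmetric bilinear form $a_h$ on $V_h$, and lumping
replaces $(\cdot,\cdot)$ by an inner product $\langle\cdot,\cdot\rangle_h$ on $V_h$, with
norm $\|\cdot\|_h$. The following conditions come from
\cite[Definitions~3.2 and~3.4]{ABS}; see also \cite{ABSbox}.

\begin{definition}[Admissible pair]\label{def:adm}
The pair $(a_h,\langle\cdot,\cdot\rangle_h)$ is admissible if $\|\psi\|_h\simeq\|\psi\|$
on $V_h$ and
\begin{equation}\label{consistency}
  |\langle\phi,\psi\rangle_h-(\phi,\psi)|+|a_h(\phi,\psi)-a_L(\phi,\psi)|
  \lesssim h^2\|\phi\|_1\|\psi\|_1,\qquad\phi,\psi\in V_h.
\end{equation}
\end{definition}

In \cite{ABS} the bound on the first term is written with the seminorm $|\cdot|_1$, which
implies the bound used here. By \eqref{consistency}, there is $h_0\in(0,1/2]$ such that
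\begin{equation}\label{energy}
  \tfrac12\|\psi\|_1^2\le a_h(\psi,\psi)\le\tfrac32\|\psi\|_1^2,
  \qquad\psi\in V_h,\quad h\le h_0.
\end{equation}
From now on $h\le h_0$. Choose a $\langle\cdot,\cdot\rangle_h$-orthonormal basis
$(e_{j,h})$ of $V_h$ with
\[
  a_h(e_{j,h},\psi)=\lambda_{j,h}\,\langle e_{j,h},\psi\rangle_h,\qquad\psi\in V_h,
\]
where $0<\lambda_{1,h}\le\dots\le\lambda_{N_h,h}$. The precision-based covariance function
is
\[
  \varrho_h^\beta:=\sum_{j=1}^{N_h}\lambda_{j,h}^{-2\beta}\,e_{j,h}\otimes e_{j,h}.
\]

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:op} and~\ref{ass:inv} hold, let
$(a_h,\langle\cdot,\cdot\rangle_h)$ be admissible, and let $4\beta>1/\alpha$. If
$\eta<4\beta-1/\alpha$ and $\eta\le2$, then
$\|\hrho_h^\beta-\varrho_h^\beta\|\lesssim h^\eta$ for $h\le h_0$. Consequently,
\begin{equation}\label{main}
  \|\varrho^\beta-\varrho_h^\beta\|_{L^2(\cD\times\cD)}
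  \lesssim\max\bigl\{\|\varrho^\beta-\hrho_h^\beta\|_{L^2(\cD\times\cD)},\,h^\eta\bigr\}.
\end{equation}
\end{theorem}

Theorem~3.5 of \cite{ABS} is the case $\alpha>1/2$, $2\beta>1/\alpha$, $\eta<2$. The next
result is a refinement, and it is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass:op} hold, let $(a_h,\langle\cdot,\cdot\rangle_h)$ be admissible,
and let $\nu:=4\beta-1/\alpha>0$. Then, whether or not Assumption~\ref{ass:inv} holds, we
have for $h\le h_0$
\begin{equation}\label{sharp}
  \|\hrho_h^\beta-\varrho_h^\beta\|\lesssim
  \begin{cases}
    h^\nu,&\nu<2,\\
    h^2|\log h|^{1/2},&\nu=2,\\
    h^2,&\nu>2.
  \end{cases}
\end{equation}
\end{theorem}

Under the hypotheses of \cite{ABS}, the proof given there already reaches these powers of
$h$, with the factor $|\log h|$ when $\nu=2$. Theorem~\ref{thm:sharp} halves the power of
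the logarithm, widens the range of $\beta$, and drops the inverse inequality.

\subsection{Rational approximation and the variance control factor}

Two further results, \cite[Theorems~3.7 and~3.9]{ABS}, are deduced there from the main
theorem. We include them for completeness.

Fix $c>0$ with $c\le\lambda_{1,h}$ for all $h\le h_0$. Such a constant exists because
$a_h(\psi,\psi)\ge\frac12\lambda_1\|\psi\|^2\gtrsim\|\psi\|_h^2$; in \cite{ABS} the
operator is rescaled so that $c=1$. Let $\theta$ be the fractional part of $2\beta$. If
$\theta=0$, put $g_m(t):=t^{-2\beta}$. Otherwise put
\[
  g_m(t):=t^{-\lfloor2\beta\rfloor}c^{-\theta}\,\widehat r_m(c/t),
\]
where $\widehat r_m$ is the best uniform approximation of $t^\theta$ on $[0,1]$ by a
quotient of polynomials of degree at most $m$. Stahl \cite[Theorem~1]{Stahl} proved that
its error, multiplied by $e^{2\pi\sqrt{\theta m}}$, tends to
$4^{1+\theta}|\sin\pi\theta|$ as $m\to\infty$. Hence
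\begin{equation}\label{stahl}
  \sup_{t\ge c}|t^{-2\beta}-g_m(t)|\lesssim
  \delta_m:=\mathbf 1_{\{2\beta\notin\bbN\}}\,e^{-2\pi\sqrt{\theta m}}.
\end{equation}
The rational approximation of the covariance function is
$\varrho_{m,h}^\beta:=\sum_jg_m(\lambda_{j,h})\,e_{j,h}\otimes e_{j,h}$.

Next consider $L^\beta(\tau u)=\cW$ with $\tau^{-1}\in L^\infty(\cD)$. Its covariance
function is $\varrho^{\beta,\tau}:=(\tau^{-1}\otimes\tau^{-1})\,\varrho^\beta$.
Multiplication by $\tau^{-1}$ is discretized by a linear map $B_h\colon V_h\to V_h$ such
that, for some $k\ge1$,
\begin{equation}\label{Bh}
  \|B_h\psi\|\lesssim\|\psi\|,\qquad
  \|\tau^{-1}\psi-B_h\psi\|\lesssim h^k\|\psi\|_1,\qquad\psi\in V_h.
\end{equation}
In \cite{ABS}, $B_h\psi$ is the interpolant of $\tau^{-1}\psi$, and \eqref{Bh} is part of
the hypotheses. Written in the eigenbasis, the approximation studied there is
$\varrho_{m,h}^{\beta,\tau}:=\sum_jg_m(\lambda_{j,h})\,B_he_{j,h}\otimes B_he_{j,h}$.

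\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main},
\[
  \|\varrho^\beta-\varrho_{m,h}^\beta\|\lesssim\varepsilon_{m,h}
  :=\max\bigl\{\|\varrho^\beta-\hrho_h^\beta\|,h^\eta\bigr\}+h^{-1/\alpha}\delta_m .
\]
If moreover $4\beta>1+1/\alpha$, $\tau^{-1}\in L^\infty(\cD)$ and \eqref{Bh} holds, then
$\|\varrho^{\beta,\tau}-\varrho_{m,h}^{\beta,\tau}\|\lesssim\varepsilon_{m,h}+h^k$.
\end{corollary}

\section{Examples and Applications}\label{sec:examples}

Quasi-uniform meshes of Euclidean domains, surfaces and metric graphs are discussed in
\cite[Section~4]{ABS}. The two examples below concern Theorem~\ref{thm:sharp}.

\subsection{Euclidean domains with general meshes}

Let $\cD\subset\bbR^d$ be a bounded convex polytope, and let $L=\kappa^2-\Delta$ with
constant $\kappa>0$ and homogeneous Dirichlet or Neumann conditions. Then $\alpha=2/d$.
Let $V_h$ be the continuous piecewise linear finite element space on any conforming
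simplicial mesh whose elements have diameter at most $h$. Write $\phi_0,\dots,\phi_d$ for
the values of $\phi\in V_h$ at the vertices of an element $T$. The contributions of $T$ to
the lumped and the exact inner product are
\[
  \frac{|T|}{d+1}\sum_i\phi_i\psi_i
  \qquad\text{and}\qquad
  \frac{|T|}{(d+1)(d+2)}\Bigl(\sum_i\phi_i\psi_i+\sum_i\phi_i\sum_j\psi_j\Bigr),
\]
and their difference is
\[
  \frac{|T|}{(d+1)(d+2)}\sum_{i<j}(\phi_i-\phi_j)(\psi_i-\psi_j).
\]
Since $|\phi_i-\phi_j|\le h|\nabla\phi|$ on $T$, the classical estimates (compare
\cite[Chapter~15]{Thomee}) hold with constants independent of the mesh:
\[
  \|\phi\|^2\le\|\phi\|_h^2\le(d+2)\|\phi\|^2,\qquad
  |\langle\phi,\psi\rangle_h-(\phi,\psi)|\le\tfrac12h^2\|\nabla\phi\|\,\|\nabla\psi\|.
\]
Thus partial lumping, with $a_h=a_L$, and full lumping, with
$a_h(\phi,\psi)=(\nabla\phi,\nabla\psi)+\kappa^2\langle\phi,\psi\rangle_h$, are both
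admissible. For $\beta>d/8$, estimate \eqref{sharp} therefore holds with $\nu=4\beta-d/2$,
without quasi-uniformity or shape regularity. This bounds the error caused by lumping. The
Galerkin error on such meshes has to be estimated separately.

\subsection{Spectral trial spaces and optimality}

Suppose that $\lambda_j\simeq j^\alpha$, and take
\[
  V_h=\operatorname{span}\{e_j:\lambda_j\le h^{-2}\},\qquad a_h=a_L,\qquad
  \langle\phi,\psi\rangle_h=(\phi,\psi)+h^2a_L(\phi,\psi).
\]
This pair is admissible, Assumption~\ref{ass:inv} holds, and $N_h\simeq h^{-2/\alpha}$ for
small $h$. The discrete eigenpairs are $\lambda_{j,h}=\lambda_j/(1+h^2\lambda_j)$ and
$e_{j,h}=(1+h^2\lambda_j)^{-1/2}e_j$. If $\beta\ne1/2$, then
$|(1+t)^{2\beta-1}-1|\simeq t$ on $[0,1]$, so
\[
  \|\hrho_h^\beta-\varrho_h^\beta\|^2
  =\sum_{j=1}^{N_h}\lambda_j^{-4\beta}\bigl((1+h^2\lambda_j)^{2\beta-1}-1\bigr)^2
  \simeq h^4\sum_{j=1}^{N_h}j^{\alpha(2-\nu)-1}.
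\]
In each of the three cases, this is comparable to the square of the right-hand side of
\eqref{sharp}. For $\beta\ne1/2$, those rates therefore cannot be improved for general
admissible pairs.

\section{Collected proofs}\label{sec:proofs}

We start with the scalar inequality.

\begin{lemma}\label{lem}
Let $s,c>0$, $x,y\ge c$ and $p,q\in\bbR$. Then, with $C=\max\{1,s\}(1+1/c)$,
\[
  |x^{-s}q-y^{-s}p|\le C\,(x^{1-s}+y^{1-s})\,r,
  \qquad\text{where}\quad r:=\frac{|q-p|+|yq-xp|}{\sqrt{xy}}.
\]
\end{lemma}

\begin{proof}
Exchanging $(x,p)$ with $(y,q)$ leaves the claim unchanged, so assume $x\le y$. Then
$|q-p|$ and $|yq-xp|$ are at most $yr$, and the identity
\begin{equation}\label{sylvester}
  (y-x)q=(yq-xp)-x(q-p)
\end{equation}
gives $(1-x/y)|q|\le(1+x)r\le(1+1/c)xr$. Now write
\begin{equation}\label{split}
  x^{-s}q-y^{-s}p=y^{-s}(q-p)+x^{-s}\bigl(1-(x/y)^s\bigr)q.
\end{equation}
In absolute value, the first term is at most $y^{1-s}r$. The second is at most
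$Cx^{1-s}r$, because $0\le1-t^s\le\max\{1,s\}(1-t)$ for $t\in[0,1]$.
\end{proof}

For the rest of the section we abbreviate
\[
  s:=2\beta,\qquad(x_i,u_i):=(\widehat\lambda_{i,h},\widehat e_{i,h}),\qquad
  (y_j,v_j):=(\lambda_{j,h},e_{j,h}),
\]
and the indices $i,j$ range over $1,\dots,N_h$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Rayleigh quotients $a_L(\psi,\psi)/\|\psi\|^2$ and $a_h(\psi,\psi)/\|\psi\|_h^2$ are
comparable on $V_h\subset\dot H^1_L(\cD)$. The min--max principle and, for the last
inequality, Assumption~\ref{ass:inv} therefore give
\begin{equation}\label{eig}
  j^\alpha\lesssim\lambda_j\le x_j\simeq y_j\lesssim h^{-2}.
\end{equation}

\emph{Step 1: the coefficients.} Put $p_{ij}:=(u_i,v_j)$ and
$q_{ij}:=\langle u_i,v_j\rangle_h$, so that $u_i=\sum_jq_{ij}v_j$ and
$v_j=\sum_ip_{ij}u_i$. Expanding the second factor of $u_i\otimes u_i$ and the first
factor of $v_j\otimes v_j$, we get
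\[
  \hrho_h^\beta-\varrho_h^\beta=\sum_{i,j}d_{ij}\,u_i\otimes v_j,
  \qquad d_{ij}:=x_i^{-s}q_{ij}-y_j^{-s}p_{ij}.
\]
The $u_i$ are orthonormal in $L^2(\cD)$, and the $v_j$ are orthonormal for the equivalent
norm $\|\cdot\|_h$. Hence
\begin{equation}\label{parseval}
  \|\hrho_h^\beta-\varrho_h^\beta\|^2=\sum_i\Bigl\|\sum_jd_{ij}v_j\Bigr\|^2
  \lesssim\sum_{i,j}d_{ij}^2 .
\end{equation}

\emph{Step 2: the quadrature errors.} Let $b$ be one of the two forms
$\langle\cdot,\cdot\rangle_h-(\cdot,\cdot)$ and $a_h-a_L$. For the first,
$b(u_i,v_j)=q_{ij}-p_{ij}$. For the second, the eigenvalue equations give
$b(u_i,v_j)=y_jq_{ij}-x_ip_{ij}$. The vectors $u_i/\sqrt{x_i}$ form an orthonormal basis of
$(V_h,a_L)$, and the vectors $v_j/\sqrt{y_j}$ form one of $(V_h,a_h)$. By
\eqref{consistency} and \eqref{energy}, the functional $b(u_i/\sqrt{x_i},\cdot)$ has norm
$\lesssim h^2$ on $(V_h,a_h)$, and $b(\cdot,v_j/\sqrt{y_j})$ has norm $\lesssim h^2$ on
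$(V_h,a_L)$. Parseval's identity for these functionals yields
\begin{equation}\label{rows}
  \max_i\sum_jr_{ij}^2+\max_j\sum_ir_{ij}^2\lesssim h^4,\qquad
  r_{ij}:=\frac{|q_{ij}-p_{ij}|+|y_jq_{ij}-x_ip_{ij}|}{\sqrt{x_iy_j}}.
\end{equation}

\emph{Step 3: summation.} By \eqref{eig}, the eigenvalues have a positive lower bound
independent of $h$. So \eqref{parseval}, Lemma~\ref{lem} and \eqref{rows} give
\[
  \|\hrho_h^\beta-\varrho_h^\beta\|^2
  \lesssim\sum_{i,j}\bigl(x_i^{2-2s}+y_j^{2-2s}\bigr)r_{ij}^2
  \lesssim h^4\sum_j\bigl(x_j^{2-2s}+y_j^{2-2s}\bigr).
\]
Let $t$ be $x_j$ or $y_j$. Since $\eta\le2$ and $\eta<2s$, it follows from \eqref{eig} that
\[
  h^4t^{2-2s}=h^{2\eta}\,(h^2t)^{2-\eta}\,t^{\eta-2s}
  \lesssim h^{2\eta}j^{-\alpha(4\beta-\eta)}.
\]
As $\alpha(4\beta-\eta)>1$, summing over $j$ proves
$\|\hrho_h^\beta-\varrho_h^\beta\|\lesssim h^\eta$. The triangle inequality gives
\eqref{main}.
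\end{proof}

The inverse inequality served only to exclude eigenvalues much larger than $h^{-2}$. For
such eigenvalues, a trivial bound on the terms of \eqref{split} is enough.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Steps 1 and 2 and the bounds $x_j,y_j\gtrsim j^\alpha$ do not use
Assumption~\ref{ass:inv}. Both $|(\phi,\psi)|$ and $|\langle\phi,\psi\rangle_h|$ are
$\lesssim\|\phi\|\,\|\psi\|_h$ on $V_h$. The argument of Step~2, now with the orthonormal
bases $(u_i)$ and $(v_j)$, shows that the row and column sums of $(p_{ij}^2)$ and
$(q_{ij}^2)$ are $\lesssim1$. By \eqref{rows}, the same holds for $(R_{ij}^2)$, where
\[
  R_{ij}:=h^{-2}r_{ij}+|p_{ij}|+|q_{ij}|.
\]
Besides the bounds $y^{1-s}r$ and $Cx^{1-s}r$, the two terms of \eqref{split} have the
bounds $y^{-s}(|p|+|q|)$ and $x^{-s}|q|$, respectively. Taking the smaller bound for each
term, and using the same symmetry as in Lemma~\ref{lem}, we find
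\[
  |d_{ij}|\lesssim\bigl(\omega(x_i)+\omega(y_j)\bigr)R_{ij},\qquad
  \omega(t):=t^{-s}\min\{1,h^2t\}.
\]
By \eqref{parseval}, it remains to bound $\sum_j\omega(t_j)^2$ for $t_j=x_j$ and for
$t_j=y_j$.

Let $J:=\lceil h^{-2/\alpha}\rceil$, and note that $2\alpha s=1+\alpha\nu$. The terms with
$j>J$ contribute $\lesssim\sum_{j>J}j^{-1-\alpha\nu}\lesssim h^{2\nu}$. Consider the terms
with $j\le J$. If $s\le1$, then $\nu<2$ and $\omega(t)\le t^{-s}(h^2t)^s=h^{2s}$, so they
contribute at most $Jh^{4s}\lesssim h^{2\nu}$. If $s>1$, they contribute at most
\[
  h^4\sum_{j\le J}t_j^{2-2s}\lesssim h^4\sum_{j\le J}j^{\alpha(2-\nu)-1}.
\]
This is $\lesssim h^{2\nu}$ for $\nu<2$, $\lesssim h^4|\log h|$ for $\nu=2$, and
$\lesssim h^4$ for $\nu>2$.
\end{proof}

Finally, we deduce the corollary by the error splitting of \cite[Section~5]{ABS}, written
here for kernels.

\begin{proof}[Proof of Corollary~\ref{cor}]
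Let $f_j\in L^2(\cD)$, and let $S\colon V_h\to L^2(\cD)$ be linear with
$\|S\psi\|\lesssim\|\psi\|$. Then
\begin{equation}\label{tensor}
  \Bigl\|\sum_jf_j\otimes Sv_j\Bigr\|^2
  \lesssim\int_\cD\Bigl\|\sum_jf_j(z)v_j\Bigr\|_h^2\,\mu(dz)=\sum_j\|f_j\|^2,
\end{equation}
and the same bound holds with the two factors exchanged. Taking $j=N_h$ in \eqref{eig}
gives $N_h\lesssim h^{-2/\alpha}$. Thus \eqref{stahl} and \eqref{tensor} imply
\begin{equation}\label{rat}
  \Bigl\|\sum_j\bigl(y_j^{-s}-g_m(y_j)\bigr)Sv_j\otimes Sv_j\Bigr\|
  \lesssim N_h^{1/2}\delta_m\lesssim h^{-1/\alpha}\delta_m .
\end{equation}
With $S$ the identity, this and \eqref{main} prove the first assertion.

For the second, put $w_j:=\tau^{-1}v_j-B_hv_j$. Then
\begin{align*}
  \varrho^{\beta,\tau}-\varrho_{m,h}^{\beta,\tau}
  &=(\tau^{-1}\otimes\tau^{-1})(\varrho^\beta-\varrho_h^\beta)
   +\sum_j\bigl(y_j^{-s}-g_m(y_j)\bigr)B_hv_j\otimes B_hv_j\\
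  &\quad+\sum_jy_j^{-s}\bigl(w_j\otimes\tau^{-1}v_j+B_hv_j\otimes w_j\bigr).
\end{align*}
The first two terms have norm $\lesssim\varepsilon_{m,h}$, by \eqref{main} and by
\eqref{rat} with $S=B_h$. From \eqref{Bh} and \eqref{energy} we have
$\|w_j\|^2\lesssim h^{2k}y_j$. By \eqref{tensor}, the squared norm of the last sum is
therefore $\lesssim h^{2k}\sum_jy_j^{1-2s}$. This is $\lesssim h^{2k}$ by \eqref{eig}, since
$\alpha(2s-1)>1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proofs show where the exponent $\min\{4\beta-1/\alpha,2\}$ comes from. In the error
bound, a discrete mode with eigenvalue $t$ enters with its variance $t^{-2\beta}$
multiplied by the relative quadrature error $\min\{1,h^2t\}$, and these contributions add
in squares. When $4\beta-1/\alpha>2$, the lowest modes dominate the bound and the order
is two. When $0<4\beta-1/\alpha<2$, the modes with index near $h^{-2/\alpha}$ dominate. The
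two eigenbases are never required to be close to each other, which is why no condition on
spectral gaps appears.

The argument relies on the symmetry of the forms and on Parseval's identity in
$L^2(\cD\times\cD)$. It does not address non-symmetric discretizations or pointwise errors
of the covariance function.

\end{document}
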